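# Nash Equilibria in Nonparametric Games: Online Learnability Is Worth a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of approximate Nash equilibria in the general-sum Littlestone games of Daskalakis and Golowich (2022). With no assumption at all, a $K$-player game with losses in $[0,1]$ has an $\epsilon$-Nash equilibrium for every $\epsilon>1-1/K$. We show that online learnability improves the term $1/K$ by a factor of exactly two as $K\to\infty$:

- For every $K\ge3$ and $\epsilon<1-2/K$, some $K$-player Littlestone game has no $\epsilon$-Nash equilibrium. At most two players can win this game together, yet each player can win with probability close to 1 against any independent strategies of the others.
- Every online learnable game has a $\big(1-(2-o(1))/K\big)$-Nash equilibrium. For finite games our proof is a polynomial-time algorithm, which improves on the earlier guarantee $1-(1+o(1))/K$.

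We also show that games of Littlestone dimension one need not have $(1-K^{-c})$-Nash equilibria. Our main tools are a way of repeating a game that keeps the dimension finite and the opponents nearly independent, and an application of the minimax theorem to many players at once.

## 1 Introduction

Nash's theorem fails when players have infinitely many actions. The standard example is "guess the larger number," in which every mixed strategy is beaten almost surely by a large enough integer. Classical existence theorems exclude such examples by assuming compactness and continuity. A more recent approach assumes instead that the losses are online learnable.

This approach has succeeded for several solution concepts. Online learnable zero-sum games satisfy the minimax theorem [HLM21, DG22]. In general-sum games of finite Littlestone dimension, independent learners approach coarse correlated equilibrium at a fast rate [DG22], and approximate correlated equilibria exist as well [DDFG24].

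In general-sum games, these results produce *correlated* distributions. We ask how much of Nash's theorem survives when the players must randomize independently.

### 1.1 Model and overview of results

A $K$-player game consists of action sets $\mathcal F_1,\dots,\mathcal F_K$ and losses $\ell_k:\mathcal F_1\times\dots\times\mathcal F_K\to[0,1]$. When the losses are binary, a player with loss 0 is said to *win*. Write
$$\mathcal F_j^{\ell_k}:=\{f_{-j}\mapsto \ell_k(f_j,f_{-j}) : f_j\in\mathcal F_j\}.$$
Following [DG22, Definition 7.1], a binary game is a *Littlestone game* if all these classes have finite Littlestone dimension. Its *dimension* is $\max_k\mathrm{Ldim}(\mathcal F_k^{\ell_k})$. More generally, we call a game *online learnable* if each $\mathcal F_k^{\ell_k}$ has finite sequential fat-shattering dimension at every scale.

A *profile* $x=(x_1,\dots,x_K)$ is a tuple of finitely supported distributions, which we identify with their product. It is an *$\epsilon$-Nash equilibrium* if no player can lower her expected loss by more than $\epsilon$ by deviating. Our counterexamples have countable action sets, and they remain valid if infinite supports are allowed.

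The baseline is the following fact, essentially due to [BGR08, HRS08] and proved in Appendix B.

**Proposition 1.1.** *Every $K$-player game has an $\epsilon$-Nash equilibrium for each $\epsilon>1-1/K$. Some binary game has none for any $\epsilon<1-1/K$.*

Let $\epsilon_K$ be the infimum of those $\epsilon$ for which every $K$-player Littlestone game has an $\epsilon$-Nash equilibrium. Our question is:

$$\textit{How much smaller than } 1-1/K \textit{ is } \epsilon_K\,? \tag{$\star$}$$

The results above might suggest that $\epsilon_K=0$. In fact $\epsilon_K$ tends to 1, and we determine the rate together with its constant.

**Theorem 1.2.** *For $K\ge3$,*
$$1-\frac2K\ \le\ \epsilon_K\ \le\ 1-\frac{2-o(1)}K,$$
*where $o(1)\to0$ as $K\to\infty$. The same bounds hold for the larger family of online learnable games.*

**A game with two winners.** The lower bound follows from a stronger statement.

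**Theorem 1.3** (Informal version of Theorem 4.1). *For all $K\ge3$ and $\delta>0$, there is a $K$-player Littlestone game in which at most two players ever win together, but in which every player has, against any independent strategies of the others, an action that wins with probability at least $1-\delta$.*

Two winners cannot be replaced by one. Indeed, fix the actions of all but two players. The minimax theorem gives each of the two a mixed strategy that wins with probability at least $1-2\delta$ whatever the other does. For $\delta<1/4$ they therefore sometimes win together.

A footnote in [DG22, Section 1.1] characterizes the binary games whose subgames all have approximate Nash equilibria by the absence of "guess the larger number." This is correct for two-player zero-sum games under the hypotheses of [HLM21]. Theorem 1.3 shows that it does not extend to three players.

**A matching upper bound.** The minimax theorem can be used to keep, in effect, two players satisfied at a time.

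**Theorem 1.4** (Informal version of Theorem 5.1). *For every $\delta>0$ and all sufficiently large $K$, every online learnable $K$-player game has a $(1-(2-\delta)/K)$-Nash equilibrium. In a finite normal-form game, one can be computed in polynomial time.*

**Games of dimension one.** The dimension in Theorem 1.3 grows with $K$ and $1/\delta$. Large dimension is not needed for the threshold to approach 1.

**Theorem 1.5.** *There is $c>0$ such that, for all sufficiently large $K$, some $K$-player Littlestone game of dimension one has no $(1-K^{-c})$-Nash equilibrium.*

We do not determine $\epsilon_K$ for any fixed $K\ge2$, nor the best exponent in Theorem 1.5.

### 1.2 Related work

**Equilibria in nonparametric games.** Hanneke, Livni and Moran [HLM21] characterized the minimax property for binary games of finite VC dimension. Daskalakis and Golowich [DG22] extended this to real-valued games and introduced general-sum Littlestone games. Assos et al. [AAD+23] computed minimax and coarse correlated equilibria of such games using best-response oracles. Dagan et al. [DDFG24] obtained correlated equilibria. We know of no published bound on $\epsilon_K$ beyond Proposition 1.1.

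**Approximate equilibria with many players.** The guarantee $1-1/K$ is optimal for strategies of constant support [BGR08, HRS08]. An $\alpha$-approximation algorithm for $K-1$ players yields a $1/(2-\alpha)$-approximation for $K$ players [BGR08, HRS08, BBM10]. This recursion can be started from results such as $1/3+\delta$ for two players [DFM23] or $1/2+\delta$ for three [LLD25]. From any fixed starting point it gives $1-1/(K-O(1))$. To our knowledge, Theorem 1.4 is the first polynomial-time guarantee that improves the coefficient of $1/K$.

**Ideas that we borrow.** Our counterexamples start from the Lipschitz maps without approximate fixed points of Lin and Sternfeld [LS85]. Encoding a fixed-point problem as an imitation game is standard [MT05, Bab16]. An auxiliary player who proposes deviations appears in Hart and Schmeidler's proof that correlated equilibria exist [HS89]. Judging players by cumulative performance is the idea of review strategies [Rad85].

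Our repetition argument uses the rectangle property of communication protocols. It is close in spirit to the eavesdropper of [IR89, BM09], who learns all likely values in order to keep two parties nearly independent. That eavesdropper has more resources than the parties do, an advantage that is unavailable here. Finally, Section 6 rounds to shifted grids, as in replicable learning [ILPS22].

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\Delta^\circ(\mathcal Z)$ be the set of finitely supported distributions on $\mathcal Z$. The profile $x[j\leftarrow z]$ is $x$ with its $j$th strategy replaced by $z$. Inequalities between distributions are pointwise. We call the elements of $\mathbb N=\{1,2,\dots\}$ *names*. The *pattern* of a tuple of names records which pairs of its entries are equal.

### 2.1 Dimensions and the minimax theorem

Consider a complete binary tree whose internal nodes carry pairs $(z,s)\in\mathcal Z\times[0,1]$. A class $\mathcal H\subset[0,1]^{\mathcal Z}$ *$\alpha$-shatters* the tree if, for every root-to-leaf path, some $h\in\mathcal H$ has $h(z)\ge s+\alpha/2$ at each right turn and $h(z)\le s-\alpha/2$ at each left turn. The largest depth of such a tree is $\mathrm{sfat}_\alpha(\mathcal H)$. For binary classes and $\alpha\in(0,1]$, this is the Littlestone dimension. We call $\mathcal H$ online learnable if $\mathrm{sfat}_\alpha(\mathcal H)<\infty$ for all $\alpha>0$.

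**Theorem 2.1** ([DG22, Theorem 8.8]). *Let $\phi:\mathcal W\times\mathcal Z\to[0,1]$, and suppose that $\{\phi(w,\cdot):w\in\mathcal W\}$ is online learnable. Then*
$$\inf_{P\in\Delta^\circ(\mathcal W)}\sup_{z}\mathbb E_{w\sim P}\,\phi(w,z)=\sup_{Q\in\Delta^\circ(\mathcal Z)}\inf_{w}\mathbb E_{z\sim Q}\,\phi(w,z).$$

**Lemma 2.2** (Special case of [DG22, Lemma A.6]). *Suppose that $\mathcal H_1,\dots,\mathcal H_n$ are online learnable, and that $c_1,\dots,c_n\ge0$ sum to at most 1. Then $\{\sum_ic_ih_i:h_i\in\mathcal H_i\}$ is online learnable.*

### 2.2 Slack

For a possibly correlated distribution $\xi$ on action profiles, define the best-response loss and the *slack* of player $k$ by
$$\mathrm{br}_k(\xi):=\inf_{f'\in\mathcal F_k}\mathbb E_{f\sim\xi}\,\ell_k(f',f_{-k}),\qquad \sigma_k(\xi):=1-\ell_k(\xi)+\mathrm{br}_k(\xi).$$
A profile is an $\epsilon$-Nash equilibrium exactly when all slacks are at least $1-\epsilon$.

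**Lemma 2.3.**

(a) *If $\xi'\ge c\,\xi$ with $c\ge 0$, then $\mathrm{br}_k(\xi')\ge c\,\mathrm{br}_k(\xi)$ and $\sigma_k(\xi')\ge c\,\sigma_k(\xi)$.*

(b) *For every profile $x$, player $k$, and $p,\alpha\in(0,1]$, there is a profile $y\ge(1-p)x$ with $\sigma_k(y)\ge p(1-\alpha)$.*

*Proof.* Part (a) holds because $\ell_k$ and $1-\ell_k$ are nonnegative. For (b), choose an action $f'$ with $\ell_k(f',x_{-k})\le\mathrm{br}_k(x)+\alpha$. Let player $k$ play $f'$ with probability $p$ and follow $x_k$ otherwise. This leaves $\mathrm{br}_k$ unchanged, so
$$\sigma_k(y)\ge p\,(1-\mathrm{br}_k(x)-\alpha)+\mathrm{br}_k(x)\ge p(1-\alpha).\qquad\square$$

### 2.3 A map without approximate fixed points

**Theorem 2.4** ([LS85]). *If a convex subset $C$ of a normed space is not totally bounded, then there is a Lipschitz map $g:C\to C$ with $\inf_{y\in C}\|g(y)-y\|>0$.*

Let $\Sigma$ be the set of probability vectors on $\mathbb N$, with the Euclidean norm. It has diameter $\sqrt2$. It contains every basis vector $e_v$, so it is not totally bounded. For the rest of the paper, fix a $\Lambda$-Lipschitz map $g:\Sigma\to\Sigma$ and $\rho\in(0,1]$ with
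$$\|g(y)-y\|\ge\rho\qquad\text{for all }y\in\Sigma.\tag{1}$$

For $a\in\mathbb N^r$, write $\bar a:=\frac1r\sum_ie_{a_i}$. If the entries of $a$ are independent samples from $y$, then $\mathbb E\|\bar a-y\|^2\le1/r$. Hence
$$\text{for every }y\in\Sigma\text{ there is }a\in\mathbb N^r\text{ with }\|\bar a-y\|^2\le1/r.\tag{2}$$

## 3 Overview of techniques

### 3.1 From a small gap to two winners

We start with two players who imitate each other through $g$, and a third who proposes deviations for them. This gives a game with real-valued penalties whose sum is a small positive constant, although each player can make her own expected penalty nonpositive.

We would like to repeat this game and declare that a player loses if her average penalty is noticeably positive. Someone always loses, while a player who best responds in every round almost never does. However, arbitrary strategies for the repeated game need not form a Littlestone class. We therefore let strategies depend only on a signal taking finitely many values. The signal must determine the penalties, and it must not let two players become correlated without the knowledge of the third.

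To this end, each player submits a long watch list of names, and the signal reports where the names just played occur on these lists. Two players acquire a secret if one plays a name that the other watches and the third does not. With lists of a fixed common length, this can happen with constant probability. We therefore cut all lists at a *random dyadic length*. If the third player lists names in decreasing order of probability, then the chance of a secret is controlled by the mass of one dyadic block of this ordering. That mass is small on average.

### 3.2 Why two winners can be exploited

The proof of Proposition 1.1 lets players switch to best responses one after another, each with small probability. Only the last player to switch is sure to benefit, so one unit of slack is shared among $K$ players. We obtain a second unit by choosing responses that survive one later switch.

An individual player may have no such response. We therefore apply the minimax theorem to the *sum* of the players' losses. Either there are responses that survive any single switch on average, or some random switch makes best responses poor for a constant fraction of the players. In the second case those players have far more slack than they need, and we set them aside.

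## 4 A Littlestone game with two winners

**Theorem 4.1.** *For all $K\ge3$ and $\delta\in(0,1)$, there is a $K$-player Littlestone game, with countable action sets and dimension at most $\exp(\mathrm{poly}(K/\delta))$, such that:*

(a) *at every action profile, at most two players win;*

(b) *$\mathrm{br}_k(x)\le\delta$ for every player $k$ and every product distribution $x$.*

By (a), under any $x$ some player wins with probability at most $2/K$. By (b), she gains at least $1-2/K-\delta$ by deviating. This gives the lower bound in Theorem 1.2.

### 4.1 The stage game

**Lemma 4.2.** *There are $q\in\mathbb N$, $\gamma\in(0,1)$, nonempty sets of words $W_1,W_2,W_3\subset\mathbb N^q$, and penalties $p_k:W_1\times W_2\times W_3\to[-1,1]$ such that:*

(a) *each $p_k$ depends only on the pattern of the concatenation of the three words;*

(b) *$p_1+p_2+p_3=3\gamma$ everywhere;*

(c) *for each $k$, if the other two words are random and independent, then some word in $W_k$ gives $\mathbb E\,p_k\le0$.*

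*Proof.* Choose $r$ with $(3+2\Lambda)/\sqrt r<\rho$, and put $q=2r$. By (2), there is a map $h:\mathbb N^r\to\mathbb N^r$ with $\|\overline{h(a)}-g(\bar a)\|^2\le1/r$. The words of the three players have the forms $(a,h(a))$, $(b,b)$ and $(a',b')$, respectively, where $a,b,a',b'\in\mathbb N^r$. Define
$$5p_1=\|\bar a-\bar b\|^2-\|\bar a'-\bar b\|^2,\qquad 5p_2=\|\bar b-\overline{h(a)}\|^2-\|\bar b'-\overline{h(a)}\|^2,$$
and $5p_3=1/r-5p_1-5p_2$. Each squared distance lies in $[0,2]$ and is determined by the pattern. So the penalties lie in $[-1,1]$, and (a) and (b) hold with $\gamma=1/(15r)$.

For (c) with $k=1$, let $\phi(a)=\mathbb E\|\bar a-\bar b\|^2$. By independence, $5\,\mathbb Ep_1=\phi(a)-\mathbb E\phi(a')$, which is nonpositive for some $a$ in the support of $a'$. The case $k=2$ is the same.

For $k=3$, put $y=\mathbb E\,\bar b$ and $y'=\mathbb E\,\overline{h(a)}$. By (2), choose $a',b'$ with $\|\bar a'-y\|^2\le1/r$ and $\|\bar b'-y'\|^2\le1/r$. Since $a$ and $b$ are independent,
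$$5\,\mathbb Ep_1=\mathbb E\|\bar a-y\|^2-\|\bar a'-y\|^2,\qquad 5\,\mathbb Ep_2=\mathbb E\|\bar b-y'\|^2-\|\bar b'-y'\|^2.$$
Jensen's inequality then gives
$$5\,\mathbb Ep_3\le\frac3r-\mathbb E\|\bar a-y\|^2-\|y-y'\|^2.$$
If the right side were positive, we would have
$$\|y-g(y)\|\le\|y-y'\|+\mathbb E\|\overline{h(a)}-g(\bar a)\|+\Lambda\,\mathbb E\|\bar a-y\|\le\frac{\sqrt3+1+\sqrt3\,\Lambda}{\sqrt r}<\rho,$$
contradicting (1). $\square$

### 4.2 Repetition with a random cut

Fix $\delta\in(0,1)$, and set
$$R=\lceil24/(\gamma^2\delta)\rceil,\qquad M=\lceil24qR/\delta\rceil,\qquad N=2^Mq.$$
A *message* of player $k$ is a tuple $v^k\in\mathbb N^N$ whose first $q$ entries form a word in $W_k$. A *cut* is one of the $M$ numbers $2q,4q,\dots,2^Mq$. Given three messages and a cut $\kappa$, define for each name $v$
$$\mathrm{pos}_l(v):=\min\{j\le\kappa:v^l_j=v\},\qquad\text{where }\min\emptyset=\infty.$$
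The resulting *signal* consists of $\kappa$ and the entries $\mathrm{pos}_l(v^k_i)$ for $k,l\in[3]$ and $i\in[q]$. Let $\mathcal S$ be the finite set of all tuples consisting of a cut and $9q$ elements of $[N]\cup\{\infty\}$.

For $i,j\le q$, we have $v_i^k=v_j^l$ if and only if $\mathrm{pos}_l(v_i^k)=\mathrm{pos}_l(v_j^l)$. Thus the signal determines the pattern of the words. By Lemma 4.2(a), there are functions $P_k:\mathcal S\to[-1,1]$ that compute the penalties from the signal. We set $P_k=0$ on tuples that cannot arise.

A *history* is a sequence of elements of $\mathcal S$. An action $f_k$ in our game is a table assigning a message of player $k$ to each history of length less than $R$.

> **Algorithm 1:** `Referee`
>
> **Input:** actions $f_1,f_2,f_3$ and cuts $\kappa_1,\dots,\kappa_R$.
>
> 1. For $t=1,\dots,R$, let $s_t$ be the signal of the three messages $f_k(s_1,\dots,s_{t-1})$ under the cut $\kappa_t$.
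> 2. Declare that player $k$ *fails* if $\sum_{t=1}^RP_k(s_t)\ge\gamma R$.

The three-player game $G_\delta$ has $\ell_k(f_1,f_2,f_3)=1$ if player $k$ fails for at least one third of the $M^R$ cut sequences, and $\ell_k=0$ otherwise. By Lemma 4.2(b), someone fails for each cut sequence. Hence *at every action profile of $G_\delta$, some player loses*.

**Lemma 4.3.** *In $G_\delta$, every player has an action with expected loss at most $\delta$ against any given independent strategies of the other two.*

*Proof.* The argument is the same for all players, so consider player 1. Let $f_2,f_3$ be independent random actions. Let the cuts be uniform, and independent of each other and of $f_2,f_3$.

The *censored run* is Algorithm 1 with one change: for $\{k,l\}=\{2,3\}$, the entry $\mathrm{pos}_l(v^k_i)$ is replaced by $\infty$ whenever $\mathrm{pos}_1(v^k_i)=\infty$. We construct $f_1$ for the censored run, and then show that censoring rarely changes anything.

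*Step 1: censored histories preserve independence.* Fix any $f_1$ and any history $H$. We claim that the pairs $(f_2,f_3)$ whose censored run begins with $H$, when the cuts recorded in $H$ are used, form a product set.

This is clear for the empty history. Assume it for $H$, and prescribe the next signal. The message $v^1=f_1(H)$ is fixed, $v^2$ depends only on $f_2$, and $v^3$ depends only on $f_3$. So each prescribed entry with $\{k,l\}\ne\{2,3\}$ constrains at most one of $f_2,f_3$. Impose these constraints, and consider an entry with $\{k,l\}=\{2,3\}$.

- If the prescribed value of $\mathrm{pos}_1(v_i^k)$ is $\infty$, then the entry is constant.
- If the prescribed value is $j<\infty$, then $v^k_i$ is the fixed name $v^1_j$, and the entry constrains only $f_l$.

This proves the claim. Consequently, conditional on any censored history of positive probability, $f_2$ and $f_3$ are independent, and the next cut is uniform and independent of both.

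*Step 2: the action $f_1$.* We define $f_1(H)$ by induction on the length of $H$. This is legitimate because the event that the censored run begins with $H$ depends only on the values of $f_1$ at shorter histories. If this event has probability zero, choose $f_1(H)$ arbitrarily. Otherwise, condition on it.

The opponents' next words are independent, so Lemma 4.2(c) provides a word with nonpositive expected penalty. This word forms the first $q$ entries of $f_1(H)$. Next, let
$$\pi(v):=\sum_{k\in\{2,3\}}\Pr[\,v\text{ occurs in the word of }f_k(H)\mid H\,].$$
Since $\sum_v\pi(v)\le2q$, we can choose distinct names $u_1,u_2,\dots$, each maximizing $\pi$ among the names not yet chosen. The remaining entries of $f_1(H)$ are $u_1,\dots,u_{N-q}$.

*Step 3: censoring is rare.* Continue to condition on $H$. Censoring changes the next signal only if, for $(k,l)=(2,3)$ or $(3,2)$, the word of player $k$ contains a name that occurs among the first $\kappa$ entries of $v^l$ but not among the first $\kappa$ entries of $v^1$.

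Fix $\kappa$ and $v^l$. There are at most $\kappa$ such names, and none of them is among $u_1,\dots,u_{\kappa-q}$. By independence, the word of player $k$ contains one with probability at most
$$\sum_{j=\kappa-q+1}^{2\kappa-q}\pi(u_j).$$
These ranges of $j$ are disjoint for the $M$ different cuts. Averaging over $\kappa$ and adding the two cases, censoring changes the next signal with conditional probability at most $\beta:=4q/M$. Our parameters give $\beta\le\delta/(6R)\le\gamma/4$.

*Step 4: concentration.* Let $Y_t$ be the value of $P_1$ at the $t$th censored signal, and let $H_{t-1}$ be the preceding censored history. Unless censoring changes that signal, $Y_t$ is the true penalty of the words played. Steps 2 and 3 therefore give
$$\mathbb E[Y_t\mid H_{t-1}]\le2\beta\le\gamma/2.$$
The variables $Y_t-\mathbb E[Y_t\mid H_{t-1}]$ are martingale differences of variance at most 1. By Chebyshev's inequality,
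$$\Pr\Big[\sum_tY_t\ge\gamma R\Big]\le\frac4{\gamma^2R}\le\frac\delta6.$$

The true and censored runs agree until censoring first changes a signal. This happens at some round with probability at most $R\beta\le\delta/6$. Thus player 1 fails in the true run with probability at most $\delta/3$, over $f_2,f_3$ and the cuts. Markov's inequality gives $\Pr[\ell_1(f_1,f_2,f_3)=1]\le\delta$. $\square$

### 4.3 From three players to $K$ players

*Proof of Theorem 4.1.* Every triple of players plays its own copy of $G_{\delta/K^2}$, with roles assigned in order of index. An action specifies a table for each triple containing the player. She wins if she wins in all these triples.

Three players cannot all win, since one of them loses in their common copy. This proves (a). Under a product distribution, the tables of the two opponents in any one copy are independent. So Lemma 4.3 and a union bound give (b).

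Finally, an action is a tuple of $D\le K^2N|\mathcal S|^R\le\exp(\mathrm{poly}(K/\delta))$ names. Every step of Algorithm 1, including the choice of which table entries to read, is determined by the cuts and the pattern of the whole action profile. Lemma A.1 therefore bounds the Littlestone dimension of every class $\mathcal F_j^{\ell_k}$ by $O(D\log(KD))$. $\square$

## 5 A matching upper bound

**Theorem 5.1.** *For every $\delta\in(0,1/5)$ there is $K_0$ such that every online learnable game with $K\ge K_0$ players has a $\big(1-(2-10\delta)/K\big)$-Nash equilibrium. For fixed $\delta$ and finite normal-form games with rational losses, it can be computed in polynomial time.*

### 5.1 Responses that survive one switch

**Lemma 5.2.** *Let $x$ be a profile of an online learnable game, let $U\subset[K]$, and let $\eta>0$. At least one of the following holds.*

(i) *There are $w_k\in\Delta^\circ(\mathcal F_k)$, for $k\in U$, such that for all $j\in[K]$ and $z\in\Delta^\circ(\mathcal F_j)$,*
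$$\sum_{k\in U}\ell_k\big(w_k,\,x[j\leftarrow z]_{-k}\big)\le3\eta K.\tag{3}$$

(ii) *There is a profile $y\ge x/2$ with $\mathrm{br}_k(y)\ge\eta/4$ for more than $\eta K$ players $k\in U$.*

*Proof.* Consider a zero-sum game in which the minimizer chooses $w\in\prod_{k\in U}\mathcal F_k$, the maximizer chooses a player $j$ and an action $z\in\mathcal F_j$, and the payoff is
$$\phi(w,(j,z))=\frac1K\sum_{k\in U}\ \sum_{f\in\mathrm{supp}(x)}x(f)\,\ell_k\big(w_k,f[j\leftarrow z]_{-k}\big).$$
For fixed $k$ and $f$, the functions $(j,z)\mapsto\ell_k(w_k,f[j\leftarrow z]_{-k})$ are obtained from $\mathcal F_k^{\ell_k}$ by composing with a fixed map into its domain. They therefore form an online learnable class. By Lemma 2.2 and Theorem 2.1, the game has a value.

If the value is at most $2\eta$, the minimizer has a finitely supported strategy guaranteeing $3\eta$. The payoff is a sum over $k$, so the marginals of this strategy satisfy (i).

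Otherwise, the maximizer has a finitely supported strategy guaranteeing more than $2\eta$. Say that it picks $j$ with probability $q_j$ and then draws an action from $z_j$. The distribution $\xi=\sum_jq_j\,x[j\leftarrow z_j]$ satisfies $\sum_{k\in U}\mathrm{br}_k(\xi)>2\eta K$. Hence $\mathrm{br}_k(\xi)>\eta$ for more than $\eta K$ players in $U$.

Define $y_j=(1-q_j/2)x_j+(q_j/2)z_j$. Expanding the product and using $\prod_j(1-q_j/2)\ge1/2$, we get $y\ge x/2$ and $y\ge\xi/4$. Lemma 2.3(a) gives (ii). $\square$

### 5.2 The algorithm

Since $\int_0^\infty(1+t)e^{-t}\,dt=2$, we can choose a rational $\lambda\in(0,1)$ and $S\in\mathbb N$ with
$$\sum_{n=1}^S\lambda(1+\lambda n)e^{-\lambda n}>2-\delta.\tag{4}$$
Put $\tau=\lambda S$, and choose a rational $\eta\in(0,1)$ with $3\eta(\tau+\tau^2)\le\delta^2$. These parameters depend only on $\delta$. Let $p=\lambda/K$, and assume $K\ge4$.

> **Algorithm 2:** `Robust Mixing`
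>
> 1. Let $x^0$ be any pure profile, and let $U=[K]$.
> 2. For $s=1,\dots,S$, apply Lemma 5.2 to $x^{s-1}$ and $U$.
>    - In case (i), call the responses $w^s_k$, and put $w_k^s=x_k^{s-1}$ for $k\notin U$. Set $x^s_k=(1-p)x^{s-1}_k+p\,w^s_k$ for all $k$.
>    - In case (ii), remove from $U$ all players with $\mathrm{br}_k(y)\ge\eta/4$, set $x^0=y$, and restart step 2.
> 3. List the players with $\sigma_k(x^S)<(2-2\delta)/K$. Starting from $x^S$, apply Lemma 2.3(b) to each of them in turn, with probability $4/K$ and $\alpha=1/2$. Output the resulting profile.

Each restart removes more than $\eta K$ players, so there are fewer than $1/\eta$ restarts.

**Lemma 5.3.** *If $K$ is sufficiently large in terms of $\delta$, then step 3 lists at most $\delta K$ players.*

*Proof.* We first consider the removed players. Let $c=\min\{\eta/4,\,e^{-2\tau}/2\}$. Throughout each pass of step 2,
$$x^s\ge(1-p)^{KS}x^0\ge e^{-2\tau}x^0\ge2c\,x^0.$$
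In particular, $y\ge c\,x^0$ at a restart. By Lemma 2.3(a) and induction, after $i$ restarts every removed player has $\mathrm{br}_k(x^0)\ge c^i$. At the end, every $k\notin U$ therefore has
$$\sigma_k(x^S)\ge\mathrm{br}_k(x^S)\ge c^{1+1/\eta},$$
which exceeds $2/K$ for large $K$.

Now consider the players in $U$ during the final pass. We can sample from $x^S$ as follows. For each player $k$ and stage $s$, toss an independent coin $(k,s)$ with heads probability $p$. Player $k$ draws from $w_k^s$, where $s$ is the last stage at which her coin shows heads. If there is no such stage, she draws from $x^0_k$.

Fix $k\in U$ and $s\in[S]$, and put $n=S-s+1$. Among the $Kn$ coins of stages $s,\dots,S$, consider the following events.

- Only the coin $(k,s)$ shows heads. This has probability $p(1-p)^{Kn-1}$. Conditional on it, the expected loss of player $k$ is $\ell_k(w_k^s,x^{s-1}_{-k})$.
- Only the coins $(k,s)$ and $(j,t)$ show heads, for given $j\ne k$ and $t\ge s$. This has probability $p^2(1-p)^{Kn-2}$. Conditional on it, her expected loss is $\ell_k(w_k^s,x^{s-1}[j\leftarrow w_j^t]_{-k})$.

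For fixed $k$ these events are disjoint, also across different $s$, because $s$ is the stage of her last head. Their total probability is
$$\Pi=\sum_{n=1}^S\Big(p(1-p)^{Kn-1}+(K-1)\,n\,p^2(1-p)^{Kn-2}\Big).$$
As $K\to\infty$, the quantity $K\Pi$ converges to the left side of (4). So $\Pi\ge(2-\delta)/K$ for large $K$.

Let $E_k$ be the expectation of player $k$'s loss times the indicator of the union of these events. Then
$$\sigma_k(x^S)\ge1-\ell_k(x^S)\ge\Pi-E_k.$$
We apply (3) at each stage $s$, taking $z=x_j^{s-1}$ for events of the first kind and $z=w_j^t$ for those of the second. This gives
$$\sum_{k\in U}E_k\le S\,(p+KSp^2)\cdot3\eta K=3\eta(\tau+\tau^2)\le\delta^2.$$
Thus at most $\delta K$ players have $E_k>\delta/K$. All other players in $U$ have slack at least $(2-2\delta)/K$. $\square$

*Proof of Theorem 5.1.* Immediately after her update in step 3, a listed player has slack at least $2/K$. By Lemma 2.3, each update preserves at least a fraction $1-4/K$ of every slack. There are at most $\delta K$ updates, so every final slack is at least
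$$(1-4\delta)\,\frac{2-2\delta}K\ge\frac{2-10\delta}K.$$

In a finite game, the zero-sum game of Lemma 5.2 is solved by a linear program in the marginals $w_k$, with one payoff constraint for each pair $(j,z)$. Its coefficients can be computed from the normal form. The number of programs solved is bounded in terms of $\delta$, so all bit lengths remain polynomial. Step 3 requires at most $K$ best-response computations. $\square$

Theorems 4.1 and 5.1 together prove Theorem 1.2.

## 6 On games of Littlestone dimension one

We now prove Theorem 1.5. Each player will have to guess a single target determined by the actions of the others. We need this target to be predictable for at least one player, so we first round $g$ in several different ways.

**Lemma 6.1.** *There are integers $r,u,B$ with $u/B\le\rho/6$, a number $\zeta\in(0,1/u]$, and maps $\psi_1,\dots,\psi_B:\Sigma\to\mathbb N^r$ such that, for every $y\in\Sigma$:*

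(a) *$\|\overline{\psi_\theta(y)}-g(y)\|\le\rho/2$ for all $\theta\in[B]$;*

(b) *for all but at most $u$ values of $\theta$, the map $\psi_\theta$ is constant on $\{y'\in\Sigma:\|y'-y\|\le\zeta\}$;*

(c) *$\psi_\theta(y)$ depends only on the positions and values of the coordinates of $y$ that exceed $1/u$.*

*Proof.* Choose $r,u$ with $r^{-1/2}+2\Lambda\sqrt{2/u}\le\rho/2$. Put $B=\lceil6u/\rho\rceil$ and $\zeta=1/(3uB)$. The $\theta$th grid is $\{(i+\theta/B)/u:i\in\mathbb N\}$. Let $[y]_\theta$ be obtained by rounding each coordinate of $y$ down to this grid, or to 0 if it lies below the grid. Coordinate $v$ moves by at most $\min\{y_v,2/u\}$, so $\|y-[y]_\theta\|^2\le2/u$.

For each possible value of $[y]_\theta$, fix a representative $y'\in\Sigma$ with that rounding. Let $\psi_\theta(y)$ be a fixed approximation to $g(y')$ given by (2). Since $\|y-y'\|\le2\sqrt{2/u}$, we get (a). Part (c) is immediate.

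A coordinate within $\zeta$ of a grid point exceeds $1/u$, so there are at most $u$ such coordinates. Points of different grids are at least $3\zeta$ apart, so each such coordinate is within $\zeta$ of only one grid. This gives (b). $\square$

*Proof of Theorem 1.5.* Fix $\delta\in(0,1/2)$, and set
$$L=\lceil(6/\rho)\ln(1/\delta)\rceil,\qquad m=\lceil2L/(\zeta^2\delta^3)\rceil.$$

*The game.* There are $m$ players at each address in $[B]^L$. An action of player $l$ is a tuple $a^l=(a^l_1,\dots,a^l_L)\in(\mathbb N^r)^L$.

Consider a player $k$ with address $(\theta_1,\dots,\theta_L)$. Let $G_j$ be the set of players whose addresses begin with $\theta_1,\dots,\theta_j$, and let $n_j=|G_j|$. Her target $t=(t_1,\dots,t_L)$ is defined recursively by $t_j=\psi_{\theta_j}(\hat y_j)$, where
$$\hat y_j=\frac{\delta n_{j-1}e_1+\sum_{l\in G_{j-1}\setminus\{k\}}I_l\,\bar a^l_j}{\delta n_{j-1}+\sum_{l\in G_{j-1}\setminus\{k\}}I_l},\qquad I_l=\mathbf 1[a^l_i=t_i\text{ for all }i<j].\tag{5}$$
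She wins if and only if $a^k=t$.

*The dimension.* Exactly one action of player $k$ wins against each choice of the others' actions. Hence $\mathrm{Ldim}(\mathcal F_k^{\ell_k})\le1$.

For $l\ne k$, fix all actions except $a^l$. A name other than 1 that occurs only in $a^l$ has weight at most $1/(\delta m)\le1/u$ in $\hat y_j$. By Lemma 6.1(c), given $t_1,\dots,t_{j-1}$, the value $t_j$ is therefore determined by the pattern of $a^l$ together with the name 1, the fixed actions, and $t_1,\dots,t_{j-1}$.

By induction, the number of targets that can arise as $a^l$ varies is bounded independently of the fixed actions. List the name 1, the names in the fixed actions, and the names in all these targets. The pattern of $a^l$ together with this list determines $\ell_k$. By Lemma A.1, the game is a Littlestone game.

*Finding a player who misses her target.* Fix any product distribution. We choose an address $(\theta_1,\dots,\theta_L)$ and a deterministic tuple $t^\star$, one coordinate at a time. Let $\mu_j$ be the average, over $l\in G_j$, of the probability that $a^l$ agrees with $t^\star$ in its first $j$ coordinates. Thus $\mu_0=1$.

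At step $j$, put $I_l^\star=\mathbf 1[a^l_i=t^\star_i\text{ for all }i<j]$ and
$$y_j=\frac{\delta n_{j-1}e_1+\sum_{l\in G_{j-1}}\mathbb E[I_l^\star\,\bar a_j^l]}{n_{j-1}(\delta+\mu_{j-1})}\in\Sigma.$$
Let $\mu(\theta)$ be the value that $\mu_j$ would take if we chose $\theta_j=\theta$ and $t_j^\star=\psi_\theta(y_j)$. The point $y_j$ is a mixture of points of $\Sigma$ in which the points $\overline{\psi_\theta(y_j)}$ have total weight at least
$$\omega:=\frac{\frac1B\sum_\theta\mu(\theta)}{\delta+\mu_{j-1}}.$$
By (1) and Lemma 6.1(a), we have $\rho\le\|y_j-g(y_j)\|\le\rho/2+\sqrt2\,(1-\omega)$. Hence $\omega\le1-\rho/3$.

At least $(1-\rho/6)B$ values of $\theta$ satisfy the conclusion of Lemma 6.1(b) at $y_j$. Let $\theta_j$ minimize $\mu(\theta)$ among them, and put $t_j^\star=\psi_{\theta_j}(y_j)$. Then
$$\mu_j\le\frac{1-\rho/3}{1-\rho/6}\,(\delta+\mu_{j-1})\le(1-\rho/6)(\delta+\mu_{j-1}).$$
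It follows that $\mu_L\le(1-\rho/6)^L+6\delta/\rho\le7\delta/\rho$. So some player $k\in G_L$ plays $t^\star$ with probability at most $7\delta/\rho$.

*Her target is predictable.* Define $\hat y_j^\star$ by (5), with $I_l^\star$ in place of $I_l$. The vectors $Z_l=I_l^\star(\bar a_j^l-y_j)$ are independent and have norm at most $\sqrt2$. By the definition of $y_j$,
$$\hat y_j^\star-y_j=\frac{\sum_{l\in G_{j-1}\setminus\{k\}}(Z_l-\mathbb EZ_l)-\mathbb EZ_k}{\delta n_{j-1}+\sum_{l\in G_{j-1}\setminus\{k\}}I_l^\star}.$$
The numerator has second moment at most $2n_{j-1}$, so $\mathbb E\|\hat y_j^\star-y_j\|^2\le2/(\delta^2m)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat y_j^\star-y_j\|\le\zeta$ for all $j$. On this event, induction on $j$ and the choice of $\theta_j$ give $t=t^\star$.

Thus player $k$ wins with probability at most $\delta+7\delta/\rho$, while playing $t^\star$ would win with probability at least $1-\delta$. She gains at least $1-9\delta/\rho$ by deviating.

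The number of players is $mB^L=\delta^{-O(1)}$. Given a large $K$, take $\delta=K^{-2c}$ for a small enough constant $c>0$, and add dummy players with zero loss to reach $K$. Then $9\delta/\rho<K^{-c}$, as required. $\square$

## Appendix A: A dimension bound for patterns

**Lemma A.1.** *Let $\mathcal F\subset\mathbb N^D$ and $\ell:\mathcal F\times\mathcal Z\to\{0,1\}$. Suppose that each $z\in\mathcal Z$ has a list $\nu(z)\in\mathbb N^{D'}$ such that $\ell(f,z)$ depends on $f$ only through the pattern of $(f,\nu(z))$. Then $\{\ell(f,\cdot):f\in\mathcal F\}$ has Littlestone dimension $O(D\log(2DD'))$.*

*Proof.* Consider a shattered tree of depth $n$. Each $f$ determines a root-to-leaf path. Encode $f$ by its own pattern and, for each of its entries, the first depth and list position at which that name occurs along the path, or "never." There are at most $(D(nD'+1))^D$ codes.

The code determines the path. Indeed, suppose that the path is known down to some node. The entries whose first occurrence is at or above that node are then known names, and the other entries do not occur in the node's list. This determines the pattern at the node, and hence the next turn.

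Therefore $2^n\le(D(nD'+1))^D$, which gives the bound. $\square$

## Appendix B: Proof of Proposition 1.1

Start from any profile. For $k=1,\dots,K$, apply Lemma 2.3(b) to player $k$ with $p=1/k$. Her final slack is at least
$$\frac{1-\alpha}k\prod_{j=k+1}^K\Big(1-\frac1j\Big)=\frac{1-\alpha}K,$$
and $\alpha>0$ is arbitrary.

For the second statement, let each player choose an element of $\mathbb N$ and win if it is strictly larger than all the other choices. Under any product distribution, every player has $\mathrm{br}_k=0$, while some player wins with probability at most $1/K$. $\square$
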